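# SIMPLEX MULTIPLIERS CANNOT SOLVE THE DUAL IN POLYNOMIALLY MANY ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized linear programming solves the dual of a problem with $m$ constraints by evaluating the Lagrangean at the simplex multipliers of a master linear program. We consider all methods, deterministic or randomized, that see the problem through an oracle returning one exact minimizer of the Lagrangean, and that call it only at the multipliers of some basis formed from slacks and columns already generated. The basis need not be primal or dual feasible. We show that every such method needs at least $4^{m-1}/\sqrt m$ calls in the worst case to solve the dual within an error of one, on problems whose columns have integer entries of $O(m^2)$ bits. With unrestricted prices, $O(m^3)$ calls suffice.

We also treat methods that mix the two kinds of prices. Suppose the entries have $B$ bits, with $B$ between a sufficiently large multiple of $\log^2 m$ and a polynomial in $m$. Then a method making polynomially many calls must make $\Omega(mB/\log^2 m)$ of them at prices that are not simplex multipliers. This is within a factor $O(\log^2 m)$ of the number that suffices with no help from the simplex method.

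## 1. Introduction

In 1973, Magnanti, Shapiro and Wagner [12] proved that the generalized linear programming algorithm of Dantzig and Wolfe [3], now usually called column generation, is a method for the Lagrangean dual. Limit points of its prices are dual optimal, whether or not the primal problem is convex. They also observed that the prices behave erratically and that progress is slow. Their closing opinion was that dual problems call for a wider range of methods, including some that use no variant of the simplex method at all.

Practice has since moved in that direction. Boxstep, level, smoothing, penalty and interior point techniques [13, 10, 19, 4, 6] all evaluate the Lagrangean away from the simplex multipliers of the original master.

Whether this departure is necessary is another question, since a bad example for one rule leaves room for a better rule. One may break ties differently, delete columns, stop the master early, perturb its right hand side, pass through infeasible bases, or randomize. The generated columns typically offer an enormous number of bases. It is conceivable that one of them always has useful multipliers.

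The purpose of this paper is to show that the departure is necessary when the problem is accessible only through exact minimization of its Lagrangean. Call a price vector *basic* if it consists of the multipliers of any basis made from slacks and generated columns. Suppose there are $m$ constraints, the columns have $B$-bit integer entries, and an error of one is allowed. With unrestricted prices, $O(mB)$ evaluations are known to suffice. We prove the following worst-case bounds for randomized methods with unlimited computing power.

1. A method using only basic prices needs at least $4^{m-1}/\sqrt m$ evaluations for some $B=O(m^2)$. For fixed $m\ge2$, it needs $\Omega((B/\log B)^{m-1})$.
2. The bound remains exponential if a quarter of the equations defining the multipliers may be discarded and the resulting freedom used at will.
3. Suppose a method makes at most $Q$ evaluations, where $\max(m,B)\le Q\le2^{m/4}$, and $m$ and $B/\log^2Q$ are sufficiently large. Then it must make $\Omega(mB/\log^2Q)$ of them at prices that are not basic.

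The hard problems have a strictly feasible point and no duality gap. They have exponentially many columns, so the results say nothing about pivot rules for explicitly listed linear programs.

The construction is geometric. We surround the good prices by concentric shells, each a random polyhedral approximation to a sphere and each much coarser than the one outside it. A basic price is an intersection of known facets, so it can penetrate a shell only where many facets are already known. A visit to one location reveals only one new facet of the next shell. The others are so far away that the work of penetration must be repeated for each. Repeating this from shell to shell gives a binomial number of evaluations.

The paper is organized as follows. Section 2 defines the class of methods and states the main theorem. Section 3 constructs the hard problems, and Section 4 counts the evaluations they require. Section 5 extends the argument to methods that also use other prices. Section 6 has concluding remarks, and an appendix contains two probability estimates.

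Several earlier results are related to ours. In dual terms, generalized linear programming is Kelley's cutting plane method [7]. Nemirovski's example (see Nesterov [17; Section 3.3.2]) makes that method take exponentially many steps through an unfavorable choice among tied solutions of the master. The examples of Klee and Minty [8], Amenta and Ziegler [1], and Friedmann, Hansen and Zwick [5] defeat particular pivot rules on explicit programs. The oracle bounds of Nemirovski and Yudin [16] and of Klein and Young [9] allow arbitrary prices, and so cannot distinguish simplex multipliers from other prices. Mehlhorn and Ziegelmann [14] prove a polynomial bound for a method of simplex type for shortest paths with one side constraint. We know of no earlier superpolynomial bound that covers every choice of bases.

Three devices in our proof are borrowed. An auxiliary coordinate that puts a floor under the function appears in Nemirovski's example. Hidden sign vectors at successive scales are standard in oracle lower bounds [16]. The deletion argument in the appendix is in the style of the isolation lemma [15].

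## 2. Statement of the Problem and the Main Theorem

The primal problem is

$$v=\min\{f(x): g(x)\le0,\ x\in X\},\tag{2.1}$$

where $g$ has $m$ components. Its Lagrangean and dual are

$$L(u)=\min_{x\in X}\{f(x)+ug(x)\},\qquad d=\max_{u\ge0}L(u).\tag{2.2}$$

We say that the problem has *size* $(m,B)$ if:

- $X$ is a finite subset of $\mathbb Z^{m+1}$, and $x=(f(x),g(x))$ for each $x\in X$;
- all entries have absolute value at most $2^B$;
- a point $x^0\in X$ with $g_i(x^0)\le-1$ for all $i$ is given.

A *method* knows $m$, $B$ and $x^0$, and learns about $X$ by *calls*. In a call, it chooses $u\in R^m$ and receives a minimizer in (2.2). Ties are broken by an arbitrary fixed total ordering of $\mathbb Z^{m+1}$. The *known* points are $x^0$ and the points received so far.

The method *solves the dual* if, on every problem of size $(m,B)$, with probability at least $2/3$ it outputs either a number within one of $d$ or a vector $u\ge0$ with $L(u)\ge d-1$. Numbers of calls are taken in the worst case over problems and random choices. Logarithms are to base two.

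**Lemma 2.1** (Levin [11], Newman [18]): With unrestricted prices, the dual can be solved in $O(mB)$ calls.

Proof: We have $L(u)\le2^B-\sum_i u_i$ for $u\ge0$, and $d\ge L(0)\ge-2^B$. Hence all optimal prices lie in the simplex $u\ge0$, $\sum_i u_i\le2^{B+1}$, on which $|L|\le2^{2B+2}$. Each call gives a value and a supergradient. For a concave function bounded in absolute value by $G$ on a convex body in $R^m$, the center of gravity method has error at most $2G(1-1/e)^{K/m}$ after $K$ calls [2; Theorem 2.1]. ||

The master linear program minimizes $\sum_x\lambda_xf(x)$ over the known points, subject to

$$\sum_x\lambda_xg(x)\le0,\qquad \sum_x\lambda_x=1,\qquad \lambda\ge0.$$

Its columns are the vectors $(g(x),1)$ and the slack columns $(e_i,0)$. Given $(u,\omega)\in R^{m+1}$, the column of $x$ is *tight* if $f(x)+ug(x)=\omega$. The $i$th slack column is tight if $u_i=0$.

**Definition:** A call at $u$ is *$r$-basic* if, for some $\omega$, the current master has $m+1-r$ linearly independent tight columns. It is *basic* if it is $0$-basic.

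Thus the basic prices are exactly the multipliers of all bases of the master. Since no feasibility is required, they include the multipliers obtained after any deletion of columns and any change of the right hand side. A price on the line through the multipliers of two adjacent bases is $1$-basic. If a modified master has a basis in which at most $r$ columns are artificial, aggregated or given altered costs, then its multipliers are $r$-basic.

**Theorem 2.2:** There is an absolute constant $C$ with the following property. Let $r\ge0$ and $h\ge1$ be integers, suppose $k=m-2r-1\ge1$, and let

$$N=\binom{h+k}{k},\qquad B\ge Ch\log(mN).$$

A method that solves the dual for problems of size $(m,B)$ using only $r$-basic calls needs at least $N$ calls.

**Corollary 2.3:** Let $m\ge2$.

(i) For some $B=O(m^2)$, a method using only basic calls needs at least $4^{m-1}/\sqrt m$ calls.

(ii) For fixed $m$, such a method needs $\Omega((B/\log B)^{m-1})$ calls as $B\to\infty$.

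(iii) For $m\ge4$ and some $B=O(m^2)$, a method using only $\lfloor m/4\rfloor$-basic calls needs at least $2^{m/2-1}$ calls.

Proof: For (i), take $h=m$ and use $\binom{2m-1}{m}=\frac12\binom{2m}{m}\ge4^{m-1}/\sqrt m$. For (ii), take $h$ to be a small multiple, depending on $m$, of $B/\log B$. For (iii), take $h=k$ and use $\binom{2k}{k}\ge2^k$. ||

## 3. A Family of Problems and Its Geometric Properties

It is convenient to work with the convex function $-L$. It is the maximum of the affine functions $-f(x)-ug(x)$, which we call *cuts*. We specify a problem by listing its cuts.

The construction has $S$ stages. Theorem 2.2 uses only $S=1$, and the further stages are needed in Section 5. Fix integers $r\ge0$ and $h,S,T\ge1$, where $T$ will bound the number of calls. Suppose $n=m-r-1\ge1$, and put

$$H=3(h+1),\qquad M=(10mHST)^6,$$

$$\delta_j=M^{j-h-1},\qquad c_j=3(h+2-j)\qquad(j=1,\dots,h+1),$$

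$$V_s=M^{-(2h+3)(s-1)}\qquad(s=1,\dots,S+1).$$

Write $|\cdot|$ for the Euclidean norm, and introduce coordinates by

$$u=(H+1)(1,\dots,1)+(y,t),\qquad y\in R^n,\quad t\in R^{r+1}.$$

All the following random choices are independent. Choose $\beta$ uniformly from $\{0,3\}$, and $\sigma^1,\dots,\sigma^S$ uniformly from $\{-1,1\}^n$. The coordinates of the successive stages are

$$y^1=y,\qquad y^{s+1}=My^s-3\sigma^s.$$

For $b$ uniform in the unit ball of $R^n$ and a unit vector $\nu$, let $p(z)=\Pr(1-b\cdot\nu\le z)$. For each $s\le S$ and $j\le h$, draw

$$K_j=\lceil\sqrt M/p(\delta_j^2)\rceil$$

uniform points from the unit ball. Round their coordinates toward zero to multiples of $M^{-2h-2}$, and call the resulting list $A_{sj}$. Rounding keeps a point in the ball and moves it by at most $\delta_1^2/M$.

The cuts are:

- the *starting cut* $\sum_i u_i-M^{2h+1}$, which corresponds to $x^0$;
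- the *floor cuts* $t_i$ and $-t_i$, for $i=1,\dots,r+1$;
- the *shell cuts* of stage $s\le S$ and level $j\le h$,
$$V_s\left(c_j+\frac{a\cdot y^s-1}{\delta_j^2}\right),\qquad a\in A_{sj},\tag{3.1}$$
where $a$ is called the *normal* of the cut;
- the *sign cuts* of stage $s\le S$, namely $V_s(1/M-\sigma_i^sy_i^s)$ for $i=1,\dots,n$;
- the *last cut*, which is the constant $\beta V_{S+1}$.

Let $F(u)$ be their maximum. The floor cuts give $F(u)\ge\|t\|_\infty\ge0$. The problem presented to the method has these cuts divided by $V_{S+1}$, so that $L=-F/V_{S+1}$. This scaling does not affect which calls are $r$-basic. If two listed cuts coincide, we attribute an answer to the first of them in the list.

**Lemma 3.1:**

(i) In absolute value, a shell cut of stage $s$ is at most $V_sM^{2h}(1+|y^s|)$, and a sign cut of stage $s$ is at most $V_s(1+|y^s|)$. The cuts of later stages and the last cut are at most $V_sM^{-2}(1+|y^s|)$ in absolute value.

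(ii) If $1\le s\le S+1$ and $|y^s|\le1$, then $|y|\le1$, and every cut of a stage before $s$ is less than $-HV_s$.

(iii) The problem has size $(m,B)$ whenever $B\ge(2h+3)(S+1)\log M$. Moreover, $v=d=-\beta$.

Proof: (i) The first two bounds follow from the definitions and $0<c_j\le\delta_j^{-2}\le M^{2h}$ for $j\le h$. We also have $1+|y^{s+1}|\le M(1+|y^s|)$. A cut of stage $s+l$, with $l\ge1$, is therefore at most

$$V_sM^{-(2h+3)l}M^{2h+l}(1+|y^s|)\le V_sM^{-2}(1+|y^s|)$$

in absolute value. The bound for the last cut is immediate.

(ii) If $|y^{l+1}|\le1$, then $|y^l|\le(1+3\sqrt n)/M\le1/2$, and $\sigma_i^ly_i^l\ge2/M$ for all $i$. The shell cuts of stage $l$ are then at most $V_l(H-M^2/2)$, and its sign cuts are at most $-V_l/M$. For $l<s$, both numbers are less than $-HV_s$. Apply this with $l=s-1,\dots,1$.

(iii) Each $y^s$ is an affine function of $u$ with integer coefficients. Multiplication by $1/V_{S+1}=M^{(2h+3)S}$ therefore makes every cut integral. Before this multiplication, all coefficients and constant terms are at most $M^{2h+1}$ in absolute value. This gives the size.

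The price defined by $y^{S+1}=0$, $t=0$ is nonnegative, and (ii) shows that $F=\beta V_{S+1}$ there. Thus $d\ge-\beta$. The last cut corresponds to a feasible point with $f=-\beta$ and $g=0$. Hence $d\le v\le-\beta$. ||

We say that the problem has the *covering property* if, for all $s$, $j$ and unit vectors $\nu$,

$$\max_{a\in A_{sj}}a\cdot\nu\ \ge\ 1-\Big(1-\frac1{4n}\Big)\delta_j^2.\tag{3.2}$$

For the rest of this section, assume (3.2), fix a stage $s\le S$, and write $\rho=|y^s|$. The *inner cuts* of stage $s$ are its sign cuts, all cuts of later stages, and the last cut. The *core* of stage $s$ is the set where $F\le c_{h+1}V_s=3V_s$.

**Lemma 3.2:** Let $2\le j\le h+1$.

(i) If $F(u)\le c_jV_s$, then $1-\rho\ge2\delta_{j-1}^2$.

(ii) Suppose $F(u)$ is attained by a shell cut of stage $s$ and level $j$ or, when $j=h+1$, by an inner cut. Then $F(u)\le c_jV_s$.

(iii) A price lies in the core if and only if all cuts that are not inner are at most $3V_s$ there.

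Proof: By (3.2), some $a\in A_{s,j-1}$ has $a\cdot y^s\ge\rho(1-\delta_{j-1}^2)$. The value of its cut, divided by $V_s$, is at least

$$c_j+2+(\rho-1)(\delta_{j-1}^{-2}-1).\tag{3.3}$$

If this is at most $c_j$, then $1-\rho\ge2\delta_{j-1}^2$. This proves (i).

The cut in (ii), divided by $V_s$, is at most $c_j+(\rho-1)\delta_j^{-2}$. For an inner cut this follows from Lemma 3.1(i). If $\rho>1$, this bound is smaller than (3.3), and the cut cannot attain the maximum. Hence $\rho\le1$, and (ii) follows.

If the cuts that are not inner are at most $3V_s$, then (3.3) with $j=h+1$ gives $\rho\le1$. The inner cuts are then at most $2V_s$, which proves (iii). ||

The next lemma is where the restriction on prices enters. The floor cuts are what allow it to cover infeasible bases.

**Lemma 3.3:**

(i) Suppose $\rho\le1$, and a shell cut of stage $s$, level $l$ and normal $a$ has value at least $-HV_s$ at $u$. Then

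$$1-a\cdot y^s\le2H\delta_l^2\qquad\text{and}\qquad|a-y^s|\le H\delta_l.\tag{3.4}$$

(ii) Suppose a call at $u$ is $r$-basic and $F(u)\le c_jV_s$, where $2\le j\le h+1$. Then there are $n-r$ distinct previously returned cuts, each of which is either an inner cut or a shell cut of stage $s$ and level $l\ge j-1$ satisfying (3.4).

Proof: (i) The first inequality follows from (3.1) and $c_l\le H$. Since $|a|\le1$, $\rho\le1$ and $H\ge6$, we get

$$|a-y^s|^2\le2(1-a\cdot y^s)\le4H\delta_l^2\le H^2\delta_l^2.$$

(ii) Lemmas 3.2(i) and 3.1(ii) give $\rho\le1$ and $|y|\le1$. Also $\|t\|_\infty\le F(u)\le HV_s\le H$. Every component of $u$ is therefore positive, and no slack column is tight. Consequently $m+1-r=n+2$ known cuts, with linearly independent columns, take a common value $w$ at $u$.

The starting cut is not one of them. Its value is at most $m(2H+1)-M^{2h+1}<-2M^{2h}$, whereas all other cuts are at least $-2M^{2h}$ by Lemma 3.1(i) and the bound on $t$.

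Apart from the starting and floor cuts, no cut depends on $t$. The columns of those other cuts span a space of dimension at most $n+1$. Hence at least one of the $n+2$ cuts is a floor cut, and

$$|w|\le\|t\|_\infty\le HV_s.$$

The floor columns span a space of dimension $r+2$, so at least $n-r$ of the cuts are not floor cuts. By Lemma 3.1(ii), none of these belongs to an earlier stage. Each is therefore an inner cut, or a shell cut of stage $s$ to which (i) applies. In the latter case,

$$2\delta_{j-1}^2\le1-\rho\le1-a\cdot y^s\le2H\delta_l^2.$$

Since $H<M^2$, this forces $l\ge j-1$. ||

## 4. The Number of Calls

Fix a deterministic method that makes at most $T$ calls. The *site* of a returned shell cut of stage $s$ is the value of $y^s$ at the call that first returned it. We say that a run has the *separation property* if, for every $s$ and every $2\le j\le h$, the sites of distinct returned cuts of stage $s$ and level $j$ are more than $6HT\delta_{j-1}$ apart.

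**Lemma 4.1:** With probability at least $0.98$, both the covering property and the separation property hold.

This lemma places no restriction on the prices, and its proof is in the appendix. Given the two properties, the count is deterministic. The parameter $q$ below is zero in the proof of Theorem 2.2.

**Lemma 4.2:** Assume the covering and separation properties. Fix a stage $s$ and an integer $q\ge0$ with $k=n-r-q\ge1$. Suppose that call number $i\le T$ is the first $r$-basic call in the core of stage $s$. Suppose also that at most $q$ earlier calls with $F\le HV_s$ fail to be $r$-basic. Then

$$i\ge\binom{h+k}{k}.$$

Proof: A cut is *exceptional* if it was first returned at one of those at most $q$ calls. Every inner cut known before call $i$ is exceptional, because inner cuts are returned only in the core, by Lemma 3.2(ii).

An *ordinary cut* is a shell cut of stage $s$ that was returned before call $i$ and is not exceptional. An *object* is either an ordinary cut or call $i$ itself. We call the latter the *root*, and give it level $h+1$ and the value of $y^s$ at call $i$ as its site. Objects are ordered by the times of their calls. Write $y_\alpha$ for the site of an object $\alpha$, and $a_\alpha$ for its normal if it is a cut.

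An object $\alpha$ of level $j\ge2$ arose at an $r$-basic call with $F\le c_jV_s$. Lemma 3.3 therefore gives two facts.

(a) There are $k$ distinct ordinary cuts $\gamma$ earlier than $\alpha$, each of some level $l\ge j-1$, with $|a_\gamma-y_\alpha|\le H\delta_l$.

(b) If $j\le h$, then $|a_\alpha-y_\alpha|\le H\delta_j$. Indeed, the cut had value $F\ge0$ when it was returned.

Define a *neighbor* of $\alpha$ to be an earlier ordinary cut $\gamma$, of some level $l\ge j$, such that

$$|a_\gamma-y_\alpha|\le H\delta_l+\delta_j.\tag{4.1}$$

The root has no neighbors.

*Claim.* Suppose $\alpha$ has level $j\ge2$ and at most $e$ neighbors, where $0\le e<k$. Then there are distinct ordinary cuts $\gamma_e,\dots,\gamma_{k-1}$ of level $j-1$ whose normals lie within $3HT\delta_{j-1}$ of $y_\alpha$. If $j\ge3$, they can be chosen so that each $\gamma_{e'}$ has at most $e'$ neighbors.

To prove the claim, form a graph on the ordinary cuts of level $j-1$ that are earlier than $\alpha$. Join two of them when their normals are within $3H\delta_{j-1}$. Among the $k$ cuts in (a), those of level at least $j$ are neighbors of $\alpha$. Hence at least $k-e$ have level $j-1$. These are pairwise joined, so they lie in one component $\Gamma$. Since the graph has at most $T$ vertices, every $\gamma\in\Gamma$ satisfies

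$$|a_\gamma-y_\alpha|\le H\delta_{j-1}+3H(T-1)\delta_{j-1}=(3T-2)H\delta_{j-1}.\tag{4.2}$$

Let $\gamma_e,\dots,\gamma_{k-1}$ be the earliest $k-e$ members of $\Gamma$, in order. Suppose $j\ge3$, put $\gamma=\gamma_{e'}$, and let $\zeta$ be a neighbor of $\gamma$. Note that $\zeta$ is earlier than $\alpha$. There are two cases.

Case 1) $\zeta$ has level $j-1$. By (4.1) and (b),

$$|a_\zeta-a_\gamma|\le(2H+1)\delta_{j-1}\le3H\delta_{j-1}.$$

Thus $\zeta$ is one of the $e'-e$ members of $\Gamma$ that precede $\gamma$.

Case 2) $\zeta$ has level $l\ge j$. By (4.2) and (b), $|y_\gamma-y_\alpha|\le(3T-1)H\delta_{j-1}$. Therefore

$$|a_\zeta-y_\alpha|\le H\delta_l+\delta_{j-1}+(3T-1)H\delta_{j-1}\le H\delta_l+\delta_j.$$

Thus $\zeta$ is one of the at most $e$ neighbors of $\alpha$.

Together the cases give at most $e'$ neighbors, and the claim is proved.

We now grow a tree. Give the root the label $0$. An object of level at least two and label $e$ has as children the cuts supplied by the claim, with labels $e,\dots,k-1$.

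The objects at each depth are distinct, by induction on the depth. Children of one object are distinct by the claim. If two different cuts of level $j$ had a common child, their sites would be within $6HT\delta_{j-1}$ of each other, contrary to the separation property.

The objects at depth $l$ correspond to the sequences $0\le e_1\le\dots\le e_l\le k-1$. The tree therefore has

$$\sum_{l=0}^h\binom{l+k-1}{l}=\binom{h+k}{k}$$

objects. They arose at different calls, all among the first $i$. ||

**Proof of Theorem 2.2:** Suppose the method makes at most $T=N-1$ calls, all $r$-basic. Use the construction with $S=1$. Since $N\ge h+1$, we have $\log M=O(\log(mN))$. By Lemma 3.1(iii), the problems have size $(m,B)$ if $C$ is large enough.

Fix the random choices of the method. Apply Lemmas 4.1 and 4.2 with $q=0$, noting that $n-r=m-2r-1$. With probability at least $0.98$, no call lies in the core. In that event no inner cut is returned, so the run coincides with the run on the problem from which the inner cuts have been deleted.

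The output of the latter run is independent of $(\sigma^1,\beta)$. A number is within one of $d=-\beta$ for at most one of the two values of $\beta$. A price with $L(u)\ge d-1$ has $F(u)\le4V_2<1/M$. By the sign cuts, this requires $\sigma_i^1y_i>0$ for all $i$, which has probability at most $2^{-n}\le1/2$.

The probability of success is therefore at most $0.52$. Averaging over the random choices of the method shows that on some problem it succeeds with probability at most $0.52<2/3$. ||

## 5. Generalization to Methods That Also Use Other Prices

Theorem 2.2 leaves open whether a few unrestricted calls, such as a warm start or occasional stabilized iterations, might make the basic calls effective. We now show that a method making polynomially many calls needs nearly as many unrestricted ones as the method of Lemma 2.1. The first step is that many calls must be made in the core of a stage before the next stage is reached.

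**Lemma 5.1:** Fix a deterministic method, a stage $s$, and all the random data except $\sigma^s$. Assume the covering property, and let $q=\lceil n/4\rceil$. With probability at least $1-e^{-n/8}$, none of the first $q$ calls in the core of stage $s$ has $F\le HV_{s+1}$.

Proof: Only the inner cuts depend on $\sigma^s$. By Lemma 3.2, neither the core nor the answer to a call outside it depends on $\sigma^s$. We may therefore reveal the signs as calls in the core require them.

At such a call, consider the $2n$ possible sign cuts $V_s(1/M\pm y_i^s)$. List those with value at least $V_s/M$, in the order in which the oracle would prefer them. Every index $i$ occurs in the list. Go through the list, inspecting the corresponding signs, until a cut that is present in the problem is found. Each inspection of a previously unseen sign ends the search with conditional probability $1/2$.

If a cut is found, it is preferred to every other inner cut. This is clear for the sign cuts, and the remaining inner cuts are at most $2V_s/M^2$ in the core. The answer to the call is then determined by the signs inspected so far, and $F\ge V_s/M>HV_{s+1}$.

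Suppose that one of the first $q$ searches finds no cut. By the end of the first such search, all $n$ signs have been inspected, and at most $q-1$ of these first inspections ended a search. This has probability at most that of fewer than $n/4$ heads in $n$ fair tosses. By Hoeffding's inequality, that is at most $e^{-n/8}$. ||

**Theorem 5.2:** There are absolute constants $c,C>0$ with the following property. Let $m\ge64$, and let $B$ and $Q$ be integers with

$$\max(m,B)\le Q\le2^{m/4},\qquad B\ge C\log^2Q.$$

Suppose a method solves the dual for problems of size $(m,B)$ with at most $Q$ calls. Then, in the worst case, at least $c\,mB/\log^2Q$ of its calls are not $\lfloor m/4\rfloor$-basic, and in particular not basic.

Proof: Use the construction with

$$r=\lfloor m/4\rfloor,\quad T=Q+1,\quad h=\lceil\log Q\rceil+1,\quad S=\lfloor B/(C\log^2Q)\rfloor,$$

and put $q=\lceil n/4\rceil$. Here $\log M=O(\log Q)$, so Lemma 3.1(iii) gives size $(m,B)$ if $C$ is large enough. We also have $n\ge47$ and

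$$k=n-r-q\ge\frac{5m}{16}-\frac74\ge\frac m4+2\ge h.$$

It follows that

$$\binom{h+k}{k}\ge2^h>T.\tag{5.1}$$

Suppose the method always makes fewer than $qS/2$ calls that are not $r$-basic. Fix its random choices. If it outputs a price, append one call at that price, so that there are at most $T$ calls in all.

Call a stage *good* if the conclusion of Lemma 5.1 holds for it. Given the covering property, Markov's inequality shows that more than half the stages fail to be good with probability at most $2e^{-n/8}<0.01$. So, with probability at least $0.97$, covering and separation hold and at least $S/2$ stages are good. We show that in this event no call has $F\le HV_{S+1}$.

Suppose some call does. For a good stage $s$, consider the first call with $F\le HV_{s+1}$. It lies in the core of stage $s$, so at least $q$ calls in that core precede it. We claim that at least $q$ of the preceding calls have $F\le HV_s$ and are not $r$-basic. If there were fewer, Lemma 4.2 and (5.1) would show that no preceding call in the core is $r$-basic. The $q$ preceding calls in the core would then themselves be calls of the required kind, a contradiction.

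The calls just counted satisfy $HV_{s+1}<F\le HV_s$, so they are different for different stages. None is the appended call, since each precedes another call. Their number is at least $qS/2$, contrary to our supposition.

Thus, with probability at least $0.97$, every call has $F>HV_{S+1}\ge6V_{S+1}$. In that event an output price has $L<-6<d-1$ and is incorrect. Also, the last cut is never returned. An output number then agrees with that of the run with the last cut deleted, which is independent of $\beta$.

The probability of success is therefore at most $0.53$. Averaging over the random choices of the method contradicts the assumption that it solves the dual. Finally, $qS/2\ge c\,mB/\log^2Q$ for a suitable $c>0$. ||

When $B$ and $Q$ are polynomial in $m$, the bound is $\Omega(mB/\log^2m)$. By Lemma 2.1, it cannot be improved by more than a factor $O(\log^2m)$.

## 6. Concluding Remarks

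We have shown that, in the oracle setting, the slow convergence discussed in [12] cannot be cured in the worst case by any rule for choosing bases. A method that solves all dual problems in polynomially many calls must use other prices, and Theorem 5.2 shows that it must use them many times. In terms of the convex function $-L$, the same conclusion applies to every cutting plane method that evaluates the function only at vertices of the arrangement formed by its cuts and the coordinate hyperplanes.

The proofs rely on three features of the setting. The columns are hidden behind an oracle, each call returns one minimizing column, and the entries are exponentially large although their length is polynomial. We do not know whether basic calls can solve the dual in a number of steps polynomial in $m$ and the magnitude $2^B$ of the entries. An answer would decide whether simplex multipliers are also inadequate for well-scaled problems.

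## Appendix A

This appendix proves Lemma 4.1. Let $b$ be uniform in the unit ball of $R^n$, and let $\nu$ be a unit vector.

**Lemma A.1:** Let $0<z\le1$ and $0\le\theta\le1$. Then $p(\theta z)\ge\theta^np(z)$. If $I\subseteq(-\infty,z]$ is an interval of length at most $\theta z$, then

$$\Pr(1-b\cdot\nu\in I)\le n\theta\,p(z).$$

Proof: The contraction with center $\nu$ and ratio $\theta$ maps the cap of depth $z$ into the cap of depth $\theta z$. This gives the first assertion. The density of $1-b\cdot\nu$ is nondecreasing on $[0,1]$. Hence the probability of $I$ is at most

$$p(z)-p((1-\theta)z)\le\big(1-(1-\theta)^n\big)p(z)\le n\theta\,p(z).\qquad||$$

**Lemma A.2:** The covering property fails with probability less than $0.01$.

Proof: Fix $s$ and $j$, and put $z=\delta_j^2$. Take a net of the unit sphere with mesh $z/(8n)$ and at most $(24n/z)^n\le M^{(2h+1)n}$ points. Suppose each net point $\nu$ has a sampled point $b$ with

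$$1-b\cdot\nu\le\Big(1-\frac1{2n}\Big)z.$$

Then (3.2) holds for this $s$ and $j$, since passing to the net and rounding each cost at most $z/(8n)$.

By Lemma A.1, one sample serves a given net point with probability at least $(1-1/(2n))^np(z)\ge p(z)/2$. All $K_j$ samples fail with probability at most $e^{-\sqrt M/2}$. Put $P=10mHST$, so that $M=P^6$ and $P\ge120$. Over all stages and levels there are at most $M^{mH}\le e^{P^2}$ net points. The total probability of failure is at most $e^{P^2-P^3/2}<0.01$. ||

**Lemma A.3:** For a deterministic method making at most $T$ calls, the probability that covering holds and separation fails is less than $0.01$.

Proof: Put $\eta=36H^2T/M$, and note that $2\eta\le1/(4n)$. Suppose covering holds, and two distinct returned cuts of stage $s$ and level $j\ge2$ have normals $a,a'$ and sites $\bar y,\bar y'$ with

$$|\bar y-\bar y'|\le6HT\delta_{j-1}.$$

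Let the cut with normal $a$ be the earlier one. Lemmas 3.2 and 3.3(i) give $|\bar y|\ge1-2H\delta_j^2\ge1/2$ and

$$|a-a'|\le2H\delta_j+6HT\delta_{j-1}\le3H\delta_j.$$

Each cut attains the maximum at its own site. Therefore

$$0\le(a-a')\cdot\bar y\le(a-a')\cdot(\bar y-\bar y')\le\eta\delta_j^2/2.$$

Let $\nu=\bar y/|\bar y|$, and let $b'$ be the sampled point that was rounded to $a'$. Let $\mu$ be the largest inner product of $\nu$ with the other members of the list $A_{sj}$, so that $\mu=a\cdot\nu$. Since $|a'-b'|\le\eta\delta_j^2$, the last display and (3.2) imply

$$-\eta\delta_j^2\le\mu-b'\cdot\nu\le2\eta\delta_j^2,\qquad 1-b'\cdot\nu\le\delta_j^2.\tag{A.1}$$

Now delete the cut of $b'$ from the problem and run the method again. Deleting a cut changes no answer before the call that first returns it. Hence $\nu$ is the direction of $y^s$ at one of the at most $T$ calls of the new run.

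For a fixed position in the list $A_{sj}$, the run with that cut deleted is independent of the sampled point $b'$ in that position. So are the values of $\nu$ and $\mu$ at each call of that run. By Lemma A.1, the probability of (A.1) at a given call is at most $3n\eta\,p(\delta_j^2)$.

Sum over calls, positions, levels and stages, using $K_jp(\delta_j^2)\le2\sqrt M$. The probability in question is at most

$$ShT\cdot3n\eta\cdot2\sqrt M=\frac{216\,nhSH^2T^2}{(10mHST)^3}\le0.216\cdot\frac n{m^3}\cdot\frac hH<0.01,$$

because $n/m^3\le1/8$ and $h/H<1/3$. ||

Lemmas A.2 and A.3 together prove Lemma 4.1.
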